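# Sharp Amortized Stability of Order-One GNNs with Signed Shift Operators under Tuple Additions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can embed the tuples of a relational database, and stability bounds describe how far one update moves the embeddings. A database, however, receives many updates. For $m$ tuple additions, the bound of *Stable GNN Embeddings for Relational Data* allows the *drift*, the root of the total squared movement, to grow like $\sqrt m$. We determine how far this can be improved in the same model: order-one filters, 1-Lipschitz activations vanishing at zero, and an arbitrary symmetric shift operator whose rows and columns are filled in as nodes arrive. For every fixed depth $L$, the worst-case drift, normalized by the gain of the network and the norm of its input, is

$$(1+o(1))\,\frac{(\ln m)^L}{\pi^L\,L!}.$$

An explicit bipartite graph with signed weights attains this value, and negative weights are necessary for the logarithms to appear. If only previously present nodes are counted, the same formula holds with $L-1$ in place of $L$. It follows that the worst-case normalized drift is $m^{o(1)}$ exactly when $L=o(\log m)$. At fixed depth, we also obtain the asymptotically exact worst-case number of recomputations of stored embeddings under batched additions, as the tolerance tends to zero. This number does not depend on the size of the database.

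## 1 Introduction and Motivation

Learning on a relational database often starts by encoding it as a graph and computing node embeddings with a GNN. The embeddings are stored and reused while new tuples keep arriving. Their usefulness therefore depends on how quickly they become outdated.

The paper *Stable GNN Embeddings for Relational Data* (Anonymous, n.d.; SGE below) bounds the effect of one update. Its bound is global, applies to every symmetric shift operator, and has no explicit dependence on the size of the graph. SGE also experiments with chains of updates. Its theory, however, compares only two graphs, so along a chain it charges each update the worst possible cost.

The input signal is the same throughout the chain, and one may doubt that it can be worst-case for every update. The best one could hope for is that $m$ additions cost, in total squared movement, only a constant times the worst-case cost of one. We show that this is false and determine by how much.

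Our **first contribution** is an example (Section 4). On an explicit signed graph with $m$ nodes, added one at a time, a width-one network of fixed depth $L$ has normalized drift $(1+o(1))(\ln m)^L/(\pi^LL!)$. Each layer thus costs one logarithm of the size of the graph.

Our **second contribution** is a matching upper bound, including the leading constant, for all networks covered by the main theorem of SGE and all sequences of node additions. It replaces $\sqrt m$ by a polylogarithm, and shows that non-linear networks are asymptotically no worse than linear ones.

Section 5 realizes the example on similarity graphs and on centered unweighted graphs, and delimits the operators and updates to which the result applies.

## 2 Related Work

**Stability of GNNs** Gama et al. (2020) bound the effect of small perturbations, and Kenlay et al. (2021) treat edge rewiring. SGE gives a global bound for polynomial filters. Gany et al. (2026) prove bounds for GINs and GATs and compare them with the diameter of the output set. All these results concern a single pair of graphs.

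**Embeddings of changing data** Toenshoff et al. (2023) embed new tuples while keeping the old embeddings fixed. Wang et al. (2026) recompute GNN outputs incrementally, and Banihashem et al. (2026) bound the total time needed to maintain a contractive non-linear propagation. We study the movement of the exact embeddings, independently of any algorithm.

**Triangular truncation** For one linear layer, the embeddings that nodes receive on arrival are obtained by applying the triangular part of the shift operator to the signal. Triangular truncation of $m\times m$ matrices has norm of order $\ln m$ (Kwapień & Pełczyński, 1970), with asymptotic constant $1/\pi$ (Angelos et al., 1992). The case $L=1$ of our result is therefore essentially classical. Summing over time scales, as our upper bound does, goes back to the Rademacher–Menshov inequality. These results do not iterate directly, because the input of the second layer changes with every addition.

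**Quantum ordered search** The closest multi-layer analysis we know concerns quantum search in a sorted list of length $n$. There, fixed unitaries alternate with an oracle that marks a prefix. Using Fourier analysis, Farhi et al. (1999) bound the success probability of translation-invariant $k$-query algorithms by $(\frac2\pi\ln n+O(1))^{2k}/n$. Høyer et al. (2002) prove a lower bound of about $\frac1\pi\ln n$ queries by tracking weighted pairs of states, and Carolan & Childs (2026) attain it. We borrow translation invariance and weighted pairs from this literature. Our setting needs an estimate that survives non-linear layers and captures the factor $1/L!$, and an example that uses one symmetric matrix in all layers.

We also use two standard ideas: passing sums of squared distances through Lipschitz maps (see Ball, 1992), and the Wiener–Hopf factorization behind the identities of Spitzer (1956) and Baxter (1960).

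## 3 Graph Neural Networks

### 3.1 Preliminaries

**Graphs** A weighted graph on $N$ nodes is given by a symmetric *graph shift operator* (GSO) $S\in\mathbb R^{N\times N}$, whose entries may have either sign. We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Histories** As in SGE, an absent node is represented by a zero row and a zero column, and the input features of all nodes are fixed.

**Definition 3.1** (History). A *history of length $m$* consists of a GSO $S$ and node sets $V_0\subseteq V_1\subseteq\dots\subseteq V_m$. Its *snapshots* are $S_j=\Pi_jS\Pi_j$, where $\Pi_j$ is the coordinate projection onto $V_j$.

A step may add several nodes, such as all those created for one tuple or for a batch of tuples. Read backwards, a history describes removals.

### 3.2 Signal Processing GNNs

An $L$-layer *SPGNN* has $F_l\le F$ features at layer $l$, with $F_0=F_L=1$. From $x^{(0)}_1=x\in\mathbb R^N$, it computes

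$$x^{(l+1)}_f=\sigma\Big(\sum_{f'=1}^{F_l}H^{(l)}_{f',f}(S)\,x^{(l)}_{f'}\Big),\qquad \Phi(S,x)=x^{(L)}_1 .$$

Throughout, every filter has the form $H(X)=aX+b$, and the pointwise activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. Embeddings of dimension $d$ are obtained by applying $\Phi$ to each column of a matrix $X^{(0)}\in\mathbb R^{N\times d}$.

**Gain** Let $\|H\|_\infty$ be the maximum of $|H(\lambda)|$ over all filters of $\Phi$ and all eigenvalues $\lambda$ of the GSOs under consideration. For a history, these are its snapshots. The *gain*

$$\Gamma=F^{L-1}\|H\|_\infty^L$$

is the usual bound on the Lipschitz constant of $x\mapsto\Phi(S_j,x)$.

## 4 Amortized Stability of SPGNNs

### 4.1 Existing Results

**Theorem 1** (SGE, Theorem 2). Let $A$ be the largest $|a|$ among the filters of $\Phi$. For symmetric $S,\hat S$ and every $x$,

$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le LA(F\|H\|_\infty)^{L-1}\,\|S-\hat S\|_{op}\,\|x\|.$$

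SGE passes to node embeddings by summing squared movements over nodes. We also sum over time.

**Definition 4.1** (Drift). Given a history, let $\Delta_j=\Phi(S_j,x)-\Phi(S_{j-1},x)$. The *drift* and the *stored drift* are

$$\mathrm{Dr}=\Big(\sum_{j=1}^m\|\Delta_j\|^2\Big)^{1/2},\qquad \mathrm{Dr}^\circ=\Big(\sum_{j=1}^m\|\Pi_{j-1}\Delta_j\|^2\Big)^{1/2}.$$

Let $C(L,m)$ and $C^\circ(L,m)$ be the least constants such that $\mathrm{Dr}\le C(L,m)\,\Gamma\|x\|$ and $\mathrm{Dr}^\circ\le C^\circ(L,m)\,\Gamma\|x\|$ for all $L$-layer SPGNNs, all histories of length $m$ on any number of nodes, and all $x$.

The stored drift counts only nodes that were present before the step. When the additions have operator norm of order one, Theorem 1 bounds either drift by a quantity of order $\sqrt m$.

### 4.2 Sharp Bounds on the Drift

**Definition 4.2** (Sine history). Let $s_0=0$ and $s_n=\frac{2\sin(\pi n/2)}{\pi n}$ for $n\neq0$. The *sine history* has nodes $1,\dots,m$ and

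$$S_{jk}=s_{j-k},\qquad V_j=\{1,\dots,j\},\qquad x(k)=\cos(\pi k/2).$$

Its edges join odd nodes to even nodes. The $s_n$ are the Fourier coefficients of $\operatorname{sign}(\cos\theta)$, so $\|S_j\|_{op}\le1$. Hence the width-one network $\Phi(S,x)=S^Lx$ has $\Gamma\le1$. Every addition after the first has operator norm at least $2/\pi$.

We write

$$\mu_l(m)=\frac{(\ln m)^l}{\pi^l\,l!}.$$

**Theorem 2.**

(a) For every fixed $L\ge1$, as $m\to\infty$,

$$C(L,m)=(1+o(1))\,\mu_L(m),\qquad C^\circ(L,m)=(1+o(1))\,\mu_{L-1}(m).$$

The sine history with $\Phi(S,x)=S^Lx$ attains the first asymptotic value.

(b) For all $L,m\ge1$,

$$C(L,m)\le\frac1{L!}\Big(\frac{\ln m}{\pi}+9L\Big)^L,\qquad C^\circ(L,m)\le\frac1{(L-1)!}\Big(\frac{\ln m}{\pi}+9L\Big)^{L-1}.$$

(c) Whenever $\ln m\ge2\pi L$,

$$C(L,m)\ge\frac{0.9}{L!}\Big(\frac{\ln m}{\pi}-L\Big)^L.$$

All the lower bounds use width one, a signed bipartite graph, and one new node per step.

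Appendix A.1 proves the upper bounds, and Appendix A.2 the lower bounds.

**Remark 1** The lower bounds also hold when the activation is required to be $\tanh$. For ReLU, they hold after multiplication by $2^{-L}$, with two new nodes per step (Appendix A.2). At fixed depth, the order $(\ln m)^L$ is thus optimal for both activations.

**Remark 2** The proof explains the constant. A sequence of signals varies on time scales between $m$ and $1$, a logarithmic range of length $\ln m$. Beyond its gain, a fixed layer cannot increase the variation at any scale. Restricting the signal to the current nodes can: the variation at each scale receives $1/\pi$ times the integral of the variation over all slower scales. Integrating $L$ times gives $\mu_L(m)$.

### 4.3 Node Embedding Stability

Applying Theorem 2 to each column bounds the total squared movement of all $d$-dimensional node embeddings by $C(L,m)^2\,\Gamma^2\|X^{(0)}\|_F^2$. The first corollary identifies the depths at which this factor is subpolynomial.

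**Corollary 2.1.** Let $L=L(m)\geq 1$. Then $C(L,m)\le m^{o(1)}$ if and only if $L=o(\log m)$.

The second corollary concerns a system that stores the embeddings of the nodes present at its last recomputation, made at time $i$ (initially $i=0$). Given a tolerance $\eta>0$, it recomputes at the first $j>i$ such that

$$\big\|\Pi_i\big(\Phi(S_j,X^{(0)})-\Phi(S_i,X^{(0)})\big)\big\|_F\ \ge\ \eta\,\Gamma\,\|X^{(0)}\|_F,$$

where the right-hand side is assumed positive. Let $r(L,\eta)$ be the supremum of the number of recomputations over all $L$-layer SPGNNs, all inputs, and all histories. The histories may have any length, any number of nodes and any batch sizes.

**Corollary 2.2.** The number $r(L,\eta)$ is finite. For fixed $L\geq1$, as $\eta\to0$,

$$r(L,\eta)=(1+o(1))\,\frac1{\eta^2}\left(\frac{\big(2\ln(1/\eta)\big)^{L-1}}{\pi^{L-1}(L-1)!}\right)^2 .$$

The worst-case drift grows with the database, but the number of recomputations is bounded independently of it. Both corollaries are proved in Appendix A.3.

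## 5 Application: Growing Relational Databases

**Graph constructions** Definition 3.1 covers any encoding in which a new tuple creates nodes and their incident edges, and leaves the entries between existing nodes unchanged. One such encoding is the *similarity graph* of a numerical relation, where distinct tuples are joined with weight equal to their cosine similarity. Another is the *centered adjacency matrix* of an unweighted graph, with entry $1$ for an edge, $-1$ for a non-edge and $0$ on the diagonal. Laplacians and degree-normalized operators are not covered, because their old entries change.

**Proposition 3.** The lower bounds of Theorem 2 hold for similarity graphs, with one new tuple per step. They also hold for centered adjacency matrices of unweighted graphs, with a batch of new nodes per step.

**Perturbations** The logarithmic growth is caused by cancellation between signed weights. It does not occur, for instance, with the plain adjacency matrix of the 5-DB graph of SGE. In the other direction, the upper bound needs updates that add whole nodes and are never undone.

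**Proposition 4.**

1. *(Nonnegative weights)* If a history has $S\ge0$ entrywise, then $\mathrm{Dr}\le3^L\,\Gamma\|x\|$.
2. *(Value addition)* Suppose that each step instead adds one signed edge between existing nodes. For infinitely many $m$, a two-layer network can have $\mathrm{Dr}=\Omega(m^{1/4})\,\Gamma\|x\|$.
3. *(Additions mixed with removals)* If a node may be added and removed repeatedly, then $\mathrm{Dr}=\sqrt m\,\Gamma\|x\|$ is possible at every depth.

Theorem 1 treats tuple additions and value additions alike. For signed operators, their amortized costs differ: the first is polylogarithmic at fixed depth, while the second can be polynomial. Appendix A.4 proves both propositions.

## 6 Conclusion

We determined how much the stability bound of SGE improves when it is amortized over node additions. For arbitrary symmetric shift operators and fixed depth, $\sqrt m$ can be replaced by $(1+o(1))(\ln m)^L/(\pi^LL!)$, and the sine history rules out anything smaller. We leave open the exact constant for ReLU, which we determine within a factor $2^L$, and the exact exponent of $m$ when $L$ is proportional to $\log m$.

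# A Proofs

## A.1 Proof of Theorem 2: Upper Bounds

Fix a history. We may replace $S$ by $S_m$. The projections $P_k=\Pi_k-\Pi_{k-1}$, for $1\le k\le m$, are mutually orthogonal.

Consider a sequence $\psi=(\psi_0,\dots,\psi_m)$ in $\mathbb R^N$, with increments $\delta_j=\psi_j-\psi_{j-1}$. Extend it to $t\in\mathbb R$ by $\psi(t)=\psi_0+\sum_{j\le t}\delta_j$. For $0<y<\infty$, define

$$E_y(\psi)^2=y^2\iint_{s<t}e^{-y(t-s)}\|\psi(t)-\psi(s)\|^2\,ds\,dt=\sum_{j,k=1}^m e^{-y|j-k|}\langle\delta_j,\delta_k\rangle .$$

The second expression follows by expanding the square and integrating over $s<\min(j,k)$ and $t\ge\max(j,k)$. Also put

$$E_\infty(\psi)^2=\sum_j\|\delta_j\|^2,\qquad B(\psi)=\max_j\|\psi_j\|.$$

All these quantities are seminorms. Applying to every $\psi_j$ the same $c$-Lipschitz map that fixes $0$ multiplies each of them by at most $c$. We omit the argument $\psi$ when it is clear.

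Finally, let

$$R_y=\sum_{k=1}^mP_k\int_k^\infty ye^{-y(t-k)}\psi(t)\,dt=\sum_{k=1}^mP_k\Big(\psi_k+\sum_{j>k}e^{-y(j-k)}\delta_j\Big),$$

and $R_\infty=\sum_kP_k\psi_k$. Thus $R_y$ records the value of each new node, averaged over a period of about $1/y$ after its arrival.

**Lemma 5.** For $0<z\le y<\infty$,

$$\|R_y-R_z\|\le\frac1\pi\int_z^yE_u\,\frac{du}u+E_y+E_z .$$

*Proof.* For $f\in L^1(\mathbb R)$, write $\hat f(n)=\int f(\theta)e^{\mathrm in\theta}d\theta$. The probability density $p_u(\theta)=\frac{u}{\pi(u^2+\theta^2)}$ satisfies $\hat p_u(n)=e^{-u|n|}$. Let $a(\theta)=\|\sum_je^{\mathrm ij\theta}\delta_j\|$. Then $E_u^2=\int p_ua^2$, so Cauchy–Schwarz gives

$$\int p_u\,a\le E_u.\tag{1}$$

Since $\sum_ke^{-\mathrm ik\theta}P_k$ is a contraction, every $f\in L^1(\mathbb R)$ satisfies

$$\Big\|\sum_{j,k}\hat f(j-k)P_k\delta_j\Big\|=\Big\|\int f(\theta)\Big(\sum_ke^{-\mathrm ik\theta}P_k\Big)\Big(\sum_je^{\mathrm ij\theta}\delta_j\Big)d\theta\Big\|\le\int|f|\,a.\tag{2}$$

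The vector $R_z-R_y$ has the form on the left, with kernel

$$\mathbf 1_{n>0}\,(e^{-zn}-e^{-yn})=\tfrac12\big(e^{-z|n|}-e^{-y|n|}\big)+\tfrac12\int_z^yne^{-u|n|}du=\hat f_1(n)+\hat f_2(n).$$

Here $f_1=\frac12(p_z-p_y)$ and $f_2=\frac{\mathrm i}2\int_z^y\partial_\theta p_u\,du$. By (1), $\int|f_1|\,a\le\frac12(E_z+E_y)$.

For $\theta\ne0$, put $\alpha_u=\arctan(u/|\theta|)$. Direct integration gives

$$|f_2(\theta)|=\int_z^y\frac{u|\theta|\,du}{\pi(u^2+\theta^2)^2}=\Big[\frac{\sin^2\alpha_u}{2\pi|\theta|}\Big]_{u=z}^{y},\qquad \frac1\pi\int_z^yp_u(\theta)\frac{du}u=\Big[\frac{\alpha_u}{\pi^2|\theta|}\Big]_{u=z}^{y}.$$

Therefore $|f_2|=\frac1\pi\int_z^yp_u\frac{du}u+D_y-D_z$, where, with $\beta=2\alpha_u-\frac\pi2\in(-\frac\pi2,\frac\pi2)$,

$$D_u=\frac{\pi\sin^2\alpha_u-2\alpha_u}{2\pi^2|\theta|}=\frac{\frac\pi2\sin\beta-\beta}{2\pi^2|\theta|},\qquad p_u=\frac{\cos\beta}{2\pi|\theta|}.$$

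For $0\le\beta\le\frac\pi2$, concavity of the sine gives

$$0\le\tfrac\pi2\sin\beta-\beta\le\tfrac\pi2-\beta\le\tfrac\pi2\cos\beta.$$

The numerator of $D_u$ is odd in $\beta$, so $|D_u|\le p_u/2$ in all cases. By (1),

$$\int|f_2|\,a\le\frac1\pi\int_z^yE_u\frac{du}u+\frac12(E_y+E_z).$$

Applying (2) to $f_1+f_2$ proves the lemma. $\square$

Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing. We call $\psi$ *$g$-controlled* if

$$B\le g(0),\qquad E_y\le g(\ln(my))\ \text{ for }\tfrac1m\le y\le1,\qquad E_\infty\le g(\ln m).$$

**Lemma 6.** If $\psi$ is $g$-controlled, then the sequence $\phi_j=\Pi_j\psi_j$ is $g^*$-controlled, where

$$g^*(s)=\frac1\pi\int_0^sg(\tau)\,d\tau+8g(s).$$

*Proof.* Clearly $B(\phi)\le B\le g^*(0)$. Extend $\Pi_j$ to real times in the same way as $\psi_j$. For $s<t$,

$$\phi(t)-\phi(s)=\Pi(s)\big(\psi(t)-\psi(s)\big)+\sum_{s<k\le t}P_k\psi(t),\tag{3}$$

and the terms on the right are orthogonal. Integrating yields $E_y(\phi)^2\le E_y^2+M_y^2$, where

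$$M_y^2=\sum_k\int_k^\infty ye^{-y(t-k)}\|P_k\psi(t)\|^2dt .$$

Each integral is a second moment. Splitting it into squared mean and variance gives

$$M_y^2=\|R_y\|^2+\sum_ky^2\iint_{k<s<t}e^{-y(s+t-2k)}\|P_k(\psi(t)-\psi(s))\|^2\,ds\,dt\le\|R_y\|^2+E_y^2,$$

because $s+t-2k\ge t-s$ on the domain of integration. Hence

$$E_y(\phi)\le\sqrt2\,E_y+\|R_y\|.\tag{4}$$

Now take $z=1/m$. In $M_z^2$, bound the exponential by $1$ for $t\le m$, and by $e^{-z(t-m)}$ for $t>m$. This gives

$$\|R_z\|^2\le M_z^2\le B^2\big(z(m-1)+1\big)\le2B^2 .$$

Moreover, $\psi(s+h)\neq\psi(s)$ requires $1-h\le s<m$. Consequently,

$$E_z^2\le4B^2z^2\int_0^\infty(m-1+h)e^{-zh}dh\le8B^2 .$$

Since $\sqrt2+\sqrt8<5$, Lemma 5 gives, for $1/m\le y\le1$,

$$\|R_y\|\le\frac1\pi\int_0^{\ln(my)}g+E_y+5B.\tag{5}$$

Together, (4) and (5) show that $E_y(\phi)\le g^*(\ln(my))$.

It remains to treat $E_\infty$. At consecutive integer times, (3) gives $E_\infty(\phi)\le E_\infty+\|R_\infty\|$. Furthermore,

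$$\|R_\infty-R_1\|\le\sum_{h\ge1}e^{-h}\Big\|\sum_{k\le m-h}P_k\delta_{k+h}\Big\|\le\frac{E_\infty}{e-1}\le E_\infty .$$

By (5) with $y=1$,

$$E_\infty(\phi)\le\frac1\pi\int_0^{\ln m}g+2E_\infty+E_1+5B\le g^*(\ln m).\qquad\square$$

*Proof of Theorem 2(b).* Let $g_0=1$ and $g_{l+1}=g_l^*$. The binomial theorem and the inequality $1/k!\le l^{l-k}/l!$ give

$$g_l(s)=\sum_{k=0}^l\binom lk8^{l-k}\frac{(s/\pi)^k}{k!}\le\frac1{l!}\Big(\frac s\pi+8l\Big)^l .\tag{6}$$

Let $\phi^{(l)}_{f,j}$ be feature $f$ of layer $l$, computed on $S_j$ and then multiplied by $\Pi_j$. Order-one filters satisfy $\Pi_jH(S_j)=\Pi_jH(S)\Pi_j$. Since $\sigma$ acts pointwise,

$$\phi^{(l+1)}_{f,j}=\Pi_j\psi^{(l+1)}_{f,j},\qquad\text{where}\quad\psi^{(l+1)}_{f,j}=\sigma\Big(\sum_{f'}H^{(l)}_{f',f}(S)\,\phi^{(l)}_{f',j}\Big).$$

The filters on the right no longer depend on $j$.

Put $\Gamma_l=\|H\|_\infty^l\prod_{t<l}F_t$, so that $\Gamma_L\le\Gamma$. We claim that

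$$\text{every sequence }\phi^{(l)}_f\text{ is }\big(\Gamma_l\|x\|\,g_l\big)\text{-controlled.}\tag{7}$$

For $l=0$, the increments $P_jx$ are orthogonal, so all the seminorms are at most $\|x\|$. If (7) holds for $l$, the seminorm and Lipschitz properties show that $\psi^{(l+1)}_f$ is $(\Gamma_{l+1}\|x\|g_l)$-controlled. Lemma 6 then gives (7) for $l+1$.

For the stored drift, we have $\Pi_{j-1}\Delta_j=\Pi_{j-1}(\psi^{(L)}_{1,j}-\psi^{(L)}_{1,j-1})$. Hence $\mathrm{Dr}^\circ\le\Gamma\|x\|\,g_{L-1}(\ln m)$, and (6) applies.

For the drift, we may assume $V_0\ne V_m$. Then $0$ is an eigenvalue of $S_0$, so every filter has $|b|\le\|H\|_\infty$, and $\|\Phi(0,x)\|\le\Gamma\|x\|$. Absent nodes are isolated, so

$$\Phi(S_j,x)=\phi^{(L)}_{1,j}+(I-\Pi_j)\Phi(0,x).$$

Thus $\mathrm{Dr}\le\Gamma\|x\|\,(g_L(\ln m)+1)$. Replacing $8$ by $9$ in (6) absorbs the additional $1$. $\square$

For fixed $L$, part (b) implies both upper bounds of part (a).

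## A.2 Proof of Theorem 2: Lower Bounds

We use $\Phi(S,x)=S^Lx$ with restrictions of the matrix $(s_{j-k})$, so that $\Gamma\le1$.

Let $T=(s_{n-k})_{n,k\ge0}$, a contraction on $\ell^2(\mathbb N_0)$, and let $u_l=T^le_0$. Define

$$\Lambda(v)=\frac1\pi\ln\frac{1+v}{1-v}=\frac2\pi\sum_{n\text{ odd}}\frac{v^n}n .$$

We also need the polynomials $q_l$, of Meixner–Pollaczek type, given by

$$q_0=1,\qquad q_1(\xi)=\xi,\qquad(l+1)\,q_{l+1}(\xi)=\xi\,q_l(\xi)-l\,q_{l-1}(\xi).$$

The polynomial $q_l$ has degree $l$, leading coefficient $1/l!$, and the parity of $l$. Write $q_l(\Lambda(v))=\sum_{n\ge0}c_l(n)v^n$. Then $c_l(n)=0$ unless $n\equiv l$. All congruences below are modulo $2$.

**Lemma 7.** For all $l,n\ge0$, we have $u_l(n)=\mathrm i^{\,l-n}c_l(n)$.

*Proof.* Identify $\ell^2(\mathbb N_0)$ with the Hardy space of the unit disc. Then $T$ is multiplication by $\varphi(e^{\mathrm i\theta})=\operatorname{sign}(\cos\theta)$, followed by orthogonal projection onto that space. Let

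$$\varphi_+(w)=\sum_{n\ge1}s_nw^n=\tfrac2\pi\arctan w.$$

In the disc, $|\operatorname{Re}\varphi_+|\le\frac12$. Almost everywhere on the circle, $\varphi=\varphi_++\overline{\varphi_+}$.

Fix $z\in(-1,1)$ and let $t=\operatorname{artanh}z$. The functions $e^{\pm t\varphi_+}$ are bounded and analytic. Since $\varphi=\pm1$, we have $1-z\varphi=\sqrt{1-z^2}\,e^{-t\varphi}$. Therefore

$$G=(1-z^2)^{-1/2}e^{t\varphi_+}\qquad\text{satisfies}\qquad(1-z\varphi)\,G=\overline{e^{-t\varphi_+}} .$$

The right-hand side projects to the constant $1$, because $\varphi_+(0)=0$. Thus $(I-zT)G=e_0$, that is, $G=\sum_lz^lU_l$ with $U_l(w)=\sum_nu_l(n)w^n$.

The function $G$ satisfies $(1-z^2)\,\partial_zG=(\varphi_++z)\,G$. Comparing coefficients gives $U_0=1$, $U_1=\varphi_+$ and

$$(l+1)\,U_{l+1}=\varphi_+U_l+l\,U_{l-1}.$$

Since $\varphi_+(\mathrm iv)=\mathrm i\Lambda(v)$, induction yields $U_l(\mathrm iv)=\mathrm i^{\,l}q_l(\Lambda(v))$. $\square$

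Suppose that $x(k)=\cos(\pi k/2)\,\gamma(k)$ and $j\equiv l$. For $n\equiv l$, we have $\cos(\pi(j-n)/2)=\mathrm i^{\,n-j}$. Lemma 7 therefore gives

$$\Big|\sum_{n\ge0}u_l(n)\,x(j-n)\Big|=\Big|\sum_{n\ge0}c_l(n)\,\gamma(j-n)\Big|.\tag{8}$$

**Lemma 8.** In the sine history, $(S_j^lx)(j)$ depends only on $j$ and $l$. For fixed $l\ge0$, as $j\to\infty$ with $j\equiv l$,

$$|(S_j^lx)(j)|=(1+o(1))\,\mu_l(j).$$

*Proof.* The case $l=0$ is immediate, so let $l\ge1$. Write $[v^n]$ for the coefficient of $v^n$, and put

$$h(j)=\sum_{n<j}[v^n]\Lambda=\tfrac1\pi\ln j+O(1).$$

The coefficients of $\Lambda$ are nonnegative, so for $k\ge1$,

$$h(j/k)^k\le\sum_{n<j}[v^n]\Lambda^k\le h(j)^k.$$

It follows that

$$\sum_{n<j}c_l(n)=\mu_l(j)+O\big((\ln j)^{l-1}\big).\tag{9}$$

The coefficients of $v\Lambda'(v)$ are at most $2/\pi$. Hence

$$n\,[v^n]\Lambda^k=k\,[v^n]\big(\Lambda^{k-1}\,v\Lambda'\big)\le\tfrac{2k}\pi\,h(n+1)^{k-1}.$$

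By Lemma 7, $|u_t(n)|=O((\ln n)^{l-1}/n)$ for $1\le t\le l$ and $n\geq 2$.

Let $Q$ be the projection onto the coordinates $0,\dots,j-1$, and let $\tilde u_l=(QT)^le_0$. Relabeling node $k$ as $n=j-k$ and using the symmetry of $S_j$ gives

$$(S_j^lx)(j)=\sum_{n<j}\tilde u_l(n)\,x(j-n).$$

From $u_l-\tilde u_l=(I-Q)u_l+QT(u_{l-1}-\tilde u_{l-1})$, we obtain

$$\|u_l-\tilde u_l\|\le\sum_{t=1}^l\|(I-Q)u_t\|=O\big((\ln j)^{l-1}/\sqrt j\big).$$

Since $\|\Pi_jx\|\le\sqrt j$, replacing $\tilde u_l$ by $u_l$ changes the sum by $O((\ln j)^{l-1})$. Now apply (8), with $\gamma$ the indicator of $\{1,\dots,j\}$, and then (9). $\square$

*Proof of Theorem 2(a), drift.* In the sine history, node $j$ has output $0$ before it arrives. Hence $\|\Delta_j\|\ge|(S_j^Lx)(j)|$. Summing Lemma 8 over $j\le m$ with $j\equiv L$ gives

$$\mathrm{Dr}^2\ge(1-o(1))\,\tfrac m2\,\mu_L(m)^2.$$

Since $\|x\|^2=\lfloor m/2\rfloor$, this is the required bound. $\square$

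*Proof of Theorem 2(a), stored drift.* We let one side of the bipartite graph arrive early, so that a new node on the other side finds most of its edge weight already present.

Fix an even $K\ge2$. Take the sine history on $m+K$ nodes, rescale $x$ to unit norm, and put $\phi^{(l)}_j=S_j^l\Pi_jx$. Define a second history on the same graph by

$$V'_j=\{1,\dots,j\}\cup\{k:1\le k\le j+K,\ k\equiv L\},\qquad0\le j\le m.$$

Step $j$ adds node $j$ if $j\equiv L-1$, and node $j+K$ otherwise. Primes refer to this history. We write $|||w_j|||=(\sum_j\|w_j\|^2)^{1/2}$, with the sum over those $1\le j\le m$ for which $w_j$ is defined. Implied constants may depend on $K$ and $L$.

We first show that, for $0\le l\le L$,

$$|||\phi'^{(l)}_j-\phi^{(l)}_j|||=O\big((\ln m)^l\big).\tag{10}$$

For $l=0$, the left-hand side is at most $\sqrt K$. For the induction step, write

$$\phi'^{(l+1)}_j-\phi^{(l+1)}_j=\Pi'_jS\big(\phi'^{(l)}_j-\phi^{(l)}_j\big)+(\Pi'_j-\Pi_j)S\phi^{(l)}_j .$$

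The last term is supported on $j+1,\dots,j+K$. Its coordinate $j+h$ has modulus at most

$$\big|\phi^{(l+1)}_{j+h}(j+h)\big|+\big\|\phi^{(l)}_{j+h}-\phi^{(l)}_j\big\|.$$

Its $|||\cdot|||$-norm is therefore at most $KE_\infty(\phi^{(l+1)})+K^2E_\infty(\phi^{(l)})$, which is $O((\ln m)^{l+1})$ by (7). This proves (10).

Now let $j\equiv L-1$, and define $\rho_j$ by

$$\phi'^{(L-1)}_j-\phi'^{(L-1)}_{j-1}=\phi^{(L-1)}_j(j)\,e_j+\rho_j .$$

If $L=1$, then $\rho_j=0$. If $L\ge2$, then

$$\rho_j=\Pi'_{j-1}S\big(\phi'^{(L-2)}_j-\phi'^{(L-2)}_{j-1}\big)+\Big(S\big(\phi'^{(L-2)}_j-\phi^{(L-2)}_j\big)\Big)(j)\,e_j,$$

so $|||\rho_j|||=O((\ln m)^{L-2})$ by (7) and (10). In both cases, $|||\rho_j|||=o(\mu_{L-1}(m))$. Applying the last layer gives

$$\Pi'_{j-1}\Delta'_j=\phi^{(L-1)}_j(j)\,\Pi'_{j-1}Se_j+\Pi'_{j-1}S\rho_j .$$

For $j\ge K$, the set $V'_{j-1}$ contains $j+n$ for every odd $n$ with $|n|<K$. Thus

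$$\|\Pi'_{j-1}Se_j\|\ge\kappa_K:=\Big(\sum_{|n|<K}s_n^2\Big)^{1/2}.$$

Summing over these $j$, Lemma 8 yields $\mathrm{Dr}^\circ\ge(\kappa_K-o(1))\,\mu_{L-1}(m)$. By Parseval's identity, $\kappa_K\to1$ as $K\to\infty$. $\square$

*Proof of Theorem 2(c).* We first show that

$$q_L(\xi)\ge(\xi-L)^L/L!\qquad\text{for }\xi\ge2L.\tag{11}$$

The ratios $\omega_l=l\,q_l(\xi)/q_{l-1}(\xi)$ satisfy $\omega_1=\xi$ and $\omega_{l+1}=\xi-l^2/\omega_l$. By induction, $\omega_l\ge\xi-L\ge L$ for $l\le L$. Their product is $L!\,q_L(\xi)$, which proves (11).

Temporarily take all integers $k\le m$ as nodes, with $V_j=\{k\le j\}$. Let $v=e^{-2/m}$ and $x(k)=\cos(\pi k/2)\,v^{m-k}$, so that $\|x\|^2\le(1-v^4)^{-1}$. On $V_j$, the snapshot $S_j$ is a copy of $T$. For $1\le j\le m$ with $j\equiv L$, identity (8) gives

$$\|\Delta_j\|\ge|(S_j^Lx)(j)|=v^{m-j}\,|q_L(\Lambda(v))| .$$

There are at least $(m-1)/2$ such $j$, and the largest is at least $m-1$. Summing the geometric series gives

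$$\mathrm{Dr}^2\ge(v^2-v^{2m})\,q_L(\Lambda(v))^2\,\|x\|^2 .$$

Since $m\ge e^{2\pi}$, we have $v^2-v^{2m}=e^{-4/m}-e^{-4}>0.97$. Also,

$$\Lambda(v)=\tfrac1\pi\ln\coth(1/m)\ge\tfrac1\pi\ln m\ge2L.$$

By (11), the claimed bound holds on this infinite graph with $0.98$ in place of $0.9$.

Finally, keep only the nodes $k\ge-n$. As $n\to\infty$, the restricted snapshots are contractions that converge strongly to the $S_j$, and the restricted signals converge to $x$. The drift therefore converges, and a sufficiently large $n$ gives a finite example. $\square$

*Proof of Remark 1.* With $\sigma=\tanh$, we have $\Phi(S_j,\tau x)/\tau\to S_j^Lx$ as $\tau\to0$. The normalized drifts thus converge to those of the linear network.

For ReLU, duplicate every node. Use the GSO $\frac12\left(\begin{smallmatrix}S&-S\\-S&S\end{smallmatrix}\right)$, which has the same norm as $S$, and the input $(x,-x)$. Since $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)=t$, each layer multiplies the difference between the two halves of the signal by $S_j/2$. The final difference is $2^{1-L}S_j^Lx$. The map $(y,y')\mapsto y-y'$ has norm $\sqrt2$, and the input has norm $\sqrt2\|x\|$. Both normalized drifts are therefore at least $2^{-L}$ times the linear ones. $\square$

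## A.3 Proofs of the Corollaries

*Proof of Corollary 2.1.* Theorem 2(b) and $L!\ge(L/e)^L$ give

$$\ln C(L,m)\le L\ln\Big(9e+\frac{e\ln m}{\pi L}\Big),$$

which is $o(\ln m)$ when $L=o(\ln m)$.

Conversely, suppose that $L\ge c\ln m$ for some $c>0$ and infinitely many $m$. Take the example of Theorem 2(c) at depth $L'=\min(L,\lfloor\ln m/(2\pi)\rfloor)$, and append $L-L'$ layers with filter $H=1$. The output is unchanged and $\Gamma\le1$. Hence

$$C(L,m)\ge0.9\,(L')^{L'}/L'!\ge0.9\cdot2^{L'-1}=m^{\Omega(1)}$$

along these values of $m$. $\square$

*Proof of Corollary 2.2.* Suppose that there are $r\ge1$ recomputations. Their times, together with time $0$, select a history of length $r$ whose gain is at most $\Gamma$. Applying Theorem 2(b) to each column gives

$$r\eta^2\le\frac{1}{((L-1)!)^2}\Big(\frac{\ln r}\pi+9L\Big)^{2(L-1)} .$$

The right-hand side is $O(r^\varepsilon)$ for every $\varepsilon>0$. Thus $r$ is bounded, and $\ln r\le(1+o(1))\ln\eta^{-2}$. Substituting this back proves the upper bound.

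For the lower bound, let $m=\lceil\eta^{-2}/\ln(1/\eta)\rceil$. Appendix A.2 provides a history of length $m$ with $\Gamma\le1$, $\|x\|=1$ and stored drift $D=(1+o(1))\,\mu_{L-1}(\eta^{-2})$. Put

$$r=\lfloor D^2/\eta^2\rfloor-m+1=(1+o(1))\,D^2/\eta^2.$$

Take disjoint copies $c=1,\dots,r+m-1$ of this example. At time $j\in\{0,\dots,r\}$, put copy $c$ in its snapshot $\min(m,\max(0,j+m-c))$.

In each step of this combined history, each of the $m$ original steps is performed by exactly one copy. The previously present nodes therefore move by exactly $D$. The gain is at most $1$, and the combined input has norm $\sqrt{r+m-1}\le D/\eta$. Hence each of the $r$ steps triggers a recomputation. $\square$

## A.4 Proofs for Section 5

*Proof of Proposition 3.* The linear examples of Appendix A.2 have zero diagonal and $\|S\|_{op}\le1$. Thus $I+S$ is positive semidefinite with unit diagonal, so it is the Gram matrix of a family of unit vectors. Taking these vectors as tuples gives the similarity graph $S$.

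For the second claim, fix one of these examples and replace each node by $n$ copies that arrive together. Join each pair of distinct copies, of nodes $j$ and $k$, independently with probability $(1+S_{jk})/2$. The centered adjacency matrix $W$ has mean $S\otimes J_n$, where $J_n$ is the all-ones matrix.

The entries of $Z=W-S\otimes J_n$ are bounded, centered, and independent up to symmetry. Hence $\mathbb E\operatorname{tr}Z^4=O(n^3)$, and some outcome satisfies $\|Z\|_{op}=O(n^{3/4})$. Use the filter $H(X)=X/n$ and the input $x\otimes\mathbf 1/\sqrt n$. As $n\to\infty$, the gain is at most $1+o(1)$, and the output at time $j$ is $(S_j^Lx)\otimes\mathbf 1/\sqrt n+o(1)$. Both drifts converge to those of the original example. $\square$

*Proof of Proposition 4.*

(1) Assume $V_0\ne V_m$. Let $\Phi^+$ be the linear network with filters $H^+(X)=|a|X+|b|$ and input $|x|$. Let $y,y'$ be the values of a feature of $\Phi$ on $S_{j-1},S_j$, and let $w,w'$ be the corresponding values for $\Phi^+$. We claim that, entrywise,

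$$|y|\le w,\qquad |y'-y|\le w'-w.$$

Both inequalities hold at the input, and are preserved by sums and by $\sigma$. Filters clearly preserve the first. They preserve the second because

$$|H(S_j)y'-H(S_{j-1})y|\le H^+(S_j)|y'-y|+|a|(S_j-S_{j-1})|y|\le H^+(S_j)w'-H^+(S_{j-1})w .$$

Summing over $j$ gives $\sum_j|\Delta_j|\le\Phi^+(S_m,|x|)$ entrywise, and hence $\mathrm{Dr}\le\|\Phi^+(S_m,|x|)\|$.

By Perron–Frobenius, $\lambda=\|S_m\|_{op}$ is an eigenvalue of $S_m$. Also, $0$ is an eigenvalue of $S_0$. Therefore

$$\|H^+(S_m)\|_{op}\le|a|\lambda+|b|\le|H(\lambda)|+2|H(0)|\le3\|H\|_\infty,$$

which gives $\mathrm{Dr}\le3^L\,\Gamma\|x\|$.

(2) Let $n\geq2$ be a power of two. Remove the constant row from the Sylvester–Hadamard matrix of order $n$, and divide by $\sqrt n$. The remaining $n-1$ rows are orthonormal, and each has $n/2$ positive entries. Use them as edge weights between $n-1$ tuple nodes and $n$ value nodes.

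Add the $m=n(n-1)$ edges row by row, with the positive entries of each row first. At most one row is partly filled at any time, so every snapshot has norm at most $\sqrt2$. Thus $\Phi(S,x)=S^2x$ has $\Gamma\le2$.

Let $x$ equal $1/\sqrt n$ on the value nodes and $0$ elsewhere. Completed rows are orthogonal to $x$ and contribute nothing to the output. For $k\le n/2$, the $k$-th edge of a row changes the output at its value node from $0$ to $k/n^{3/2}$. Hence

$$\mathrm{Dr}^2\ge(n-1)\sum_{k=1}^{n/2}\frac{k^2}{n^3}\ge\frac{n-1}{24}=\Omega(\sqrt m).$$

(3) Take two nodes joined by an edge of weight $1$, with $x=e_1$ and $\Phi(S,x)=S^Lx$. Then $\Gamma=1$. Alternately add and remove the second node. The output alternates between a unit vector and $0$, so $\mathrm{Dr}=\sqrt m$. $\square$
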